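# How Many Linear Features Does the ICA-FX Model Need? A Characterization by Subadditive Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feature extractor ICA-FX assumes that an observation is an invertible mixture of independent sources which are shifted by the class. If the class shifts a set $T$ of sources, ICA-FX keeps $|T|$ features, whereas one feature is enough for two classes and Gaussian sources. This study determines all the possibilities in between. We consider two classes, bounded shifts, and an information loss that tends to zero along a sequence of source distributions. Provided that every source stays informative, the number of linear features needed can be any monotone subadditive integer function of $T$ that equals one on single sources, and nothing else. The proof shows that independent additive noise can force a linear feature extractor to be sparse. Two consequences hold for any number of classes and identically distributed sources. With $N$ sources, the best $M$ features can carry up to $N/(M-1)$ times the information of the best $M-1$, and this factor is sharp. With enough sources, every finite strictly increasing sequence strictly between zero and the class entropy is exactly the information in the best $1,2,3,\dots$ features. The constructed densities are smooth and satisfy the stability condition of ICA-FX, but they oscillate strongly.

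*Key words:* ICA, classification, feature extraction, mutual information, approximate sufficiency

## 1 Introduction

Every linear subspace method requires a choice of the number $M$ of features. Fisher's linear discriminant (FLD) produces at most $N_c-1$ features for $N_c$ classes, and these lose nothing if the classes are Gaussian with a common covariance. For other distributions more features may help, and several methods look for them [1] [2] [3].

Among such methods, the ICA-FX of Kwak and Choi [4], extended to multi-class problems by Kwak [5], comes with an explicit model based on independent component analysis (ICA). The classes are translates of one linear mixture of independent sources, and the stated goal is to find the $M$ linear features with the most information on the class. In [5], the effect of $M$ is examined by plotting error rates against it, and about ten features are found to be enough for forty classes. It is natural to ask what the model itself says about the number of features and the shape of such curves.

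For feature *selection*, questions of this kind are well understood. Cover and Van Campenhout [6] [7] showed that the Bayes errors of subsets of dependent measurements obey essentially no law except monotonicity. On the other hand, if the measurements are independent given the class, their information on the class is submodular and so has diminishing returns [8] (see also [9]). The unmixed components of the ICA-FX model are independent given the class. One might therefore expect diminishing returns for feature *extraction* in this model, at least for identically distributed sources.

In this paper, it is shown that this expectation is false. Up to a vanishing loss of information, the number of features needed for a set of shifted sources is constrained only by monotonicity and subadditivity. In particular, with identically distributed sources, $M$ features may classify almost perfectly while any $M-1$ features are almost useless. The arbitrariness found in [6] [7] thus reappears for extraction, in a model whose independence rules out increasing returns for the selection of components.

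The source densities are built from Bochner–Fejér kernels [10]. Nearly periodic densities under a wide envelope have been used to hide structure in [11] [12]. Using rational dependence to decide which sums of signals can be read is the idea of real interference alignment [13] [14]. The additional ingredient here is a hidden random label for each source, with a separate set of frequencies for every tuple of labels. This defeats all extractors of too low a rank at once, even those designed with full knowledge of the model.

The ICA-FX model is reviewed in Section 2, and the characterization is given in Section 3. Its consequences for the choice of $M$ are derived in Section 4, and Section 5 concludes. The construction is carried out in the Appendix.

## 2 Review of the ICA-FX model

The model of [5] is

$$x=As+B\boldsymbol c. \tag{1}$$

Here $A\in\mathbb R^{N\times N}$ is invertible, $\boldsymbol c$ is the 1-out-of-$N_c$ code of the class label $c$, and $s_1,\dots,s_N,c$ are independent. We number the classes $0,\dots,N_c-1$ and assume that $N_c\ge2$ and that all classes have positive probability. The linear features of $x$ are the same as those of

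$$y=A^{-1}x=s+b_c, \tag{2}$$

where the class shifts $b_c\in\mathbb R^N$ are arbitrary up to an irrelevant common translation. The information in the best $M$ features is

$$I_M(y)=\sup_{W\in\mathbb R^{M\times N}}I(Wy;c),\qquad I_0(y)=0.$$

For $T\subseteq\{1,\dots,N\}$, we write $y_T$ for the corresponding subvector and $\mathbb R^T$ for the vectors that vanish outside $T$. The support $\operatorname{supp}V$ of a matrix is the set of indices of its nonzero columns.

At its intended stationary point, ICA-FX recovers $A^{-1}$ up to scale and order and keeps the components of $y$ that are shifted by the class. If these form the set $T$, it needs $M\ge|T|$. The sufficient condition for local stability in [5] [15] is

$$\kappa_i=E\{\dot\varphi(e_i)\}E\{e_i^2\}-E\{\varphi(e_i)e_i\}>0, \tag{3}$$

where $e_i$ is $s_i$ scaled so that $E\{\varphi(e_i)e_i\}=1$. We take $\varphi=\tanh$.

If no loss at all is allowed, the count $|T|$ is essentially right. Take two classes with shifts $0$ and $b$, and positive, continuously differentiable source densities $p_i$. The log-likelihood ratio is $\sum_ih_i(y_i)$, where $h_i(t)=\log p_i(t-b_i)-\log p_i(t)$. If $I(Wy;c)=I(y;c)$, this ratio is a function of $Wy$, so $\sum_iv_ih_i'(y_i)\equiv0$ for all $v\in\ker W$. Hence either $h_i$ is affine or the $i$th coordinate vector lies in the row space of $W$. Only a Gaussian $p_i$ makes $h_i$ affine for all $b_i\in[-1,1]$.

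For the worst $b\in\mathbb R^T$, lossless extraction therefore takes one feature for each non-Gaussian source in $T$, and one more if $T$ contains Gaussian sources. This is a form of the classical characterization of the normal law by sufficiency [16]. The next section shows that this rigidity disappears when an arbitrarily small loss is allowed.

## 3 The number of features needed for a set of sources

Consider two equiprobable classes and $y=s+cb$. The worst loss from using $M$ features, when the class acts on the sources in $T$, is

$$\ell(T,M)=\sup\{\,I(y;c)-I_M(y):\ b\in\mathbb R^T,\ \max_i|b_i|\le1\,\}. \tag{4}$$

Note that the features may depend on $b$.

> **(Problem statement)** Let $\rho$ assign a nonnegative integer to each subset of $\{1,\dots,N\}$, with $\rho(\emptyset)=0$ and $\rho(\{i\})=1$. Call $\rho$ *attainable* if there is a sequence of distributions of independent sources along which $\ell(T,M)\to0$ whenever $M\ge\rho(T)$, and $\liminf\ell(T,M)>0$ whenever $M<\rho(T)$. Which functions are attainable?

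Every sequence of source distributions has a subsequence along which all the losses converge, and so defines such a count. The normalization $\rho(\{i\})=1$ only excludes sources that carry no information in the limit.

We call $\rho$ *admissible* if, in addition to this normalization,

$$\rho(T)\le\rho(T\cup T')\le\rho(T)+\rho(T')\qquad\text{for all }T,T'. \tag{5}$$

We call it *symmetric* if $\rho(T)$ depends only on $|T|$.

**Theorem 1:** *A function $\rho$ is attainable if and only if it is admissible. It is attainable with identically distributed sources if and only if it is also symmetric. In both cases the sources can be taken to have even, positive, smooth densities with finite moments, and to satisfy (3).*

For example, $\rho(T)$ may be $\lceil|T|/2\rceil$, or $\min(|T|,10)$, or the chromatic number of the subgraph induced on $T$ by any graph on the sources.

Theorem 1 follows from a more general fact about any number of classes. Adding suitable independent noise to the sources has the same effect as restricting the support of the extractor.

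**Theorem 2:** *Let $\rho$ be admissible, and let $s^0$ have independent components with densities. There are random vectors $\nu^{(k)}$, $k\ge2$, with independent components and independent of $(s^0,c)$, with the following property. Put $z=s^0+b_c$ and $y^{(k)}=z+\nu^{(k)}$. Then, for every set $S$ and every $1\le M\le N$,*

$$I(y^{(k)}_S;c)\to I(z_S;c), \tag{6}$$

$$I_M(y^{(k)})\to\sup\{\,I(Vz;c):\ V\in\mathbb R^{M\times N},\ \rho(\operatorname{supp}V)\le M\,\}. \tag{7}$$

*For each class prior, the convergence is uniform over bounded sets of shifts. The same holds for Bayes errors, with infima in place of suprema. If $\rho$ is symmetric, the components of $\nu^{(k)}$ can be taken identically distributed. If $s^0$ is standard normal, the sources $s^0+\nu^{(k)}$ can be taken to have the properties in the last sentence of Theorem 1.*

*Proof:* See Appendix.

The case used most often below is that of standard normal $s^0$ and $b_c=cb$. Let

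$$G(t)=I(\sqrt t\,c+Z;\,c),\qquad Z\sim\mathcal N(0,1).$$

This function is continuous and strictly increasing from $0$ towards the class entropy $H(c)$, and $G(t)/t\to\operatorname{Var}(c)/2$ as $t\to0$ [17]. The single feature $b_S\cdot z_S$ is sufficient for $z_S$. Thus (6) and (7) become

$$I(y^{(k)}_S;c)\to G(|b_S|^2),\qquad I_M(y^{(k)})\to G\Big(\max_{\rho(S)\le M}|b_S|^2\Big). \tag{8}$$

*Proof of Theorem 1:*

**(Sufficiency)** Use the sources of (8). If $M\ge\rho(T)$, we may take $S=T$ in the maximum, and uniform convergence gives $\ell(T,M)\to0$. If $M<\rho(T)$, monotonicity shows that no $S$ with $\rho(S)\le M$ contains $T$. Taking $b$ to be the indicator vector of $T$ gives
$$\liminf\ell(T,M)\ge G(|T|)-G(|T|-1)>0.$$

**(Necessity)** The loss (4) is nondecreasing in $T$, so $\rho$ is monotone. For identically distributed sources the loss depends only on $|T|$ and $M$, so $\rho$ is symmetric. By monotonicity, subadditivity follows once we show that, for disjoint $T$ and $T'$,

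$$\ell(T\cup T',M+M')\le\ell(T,M)+\ell(T',M'). \tag{9}$$

When $b\in\mathbb R^T$, the components outside $T$ are independent of $(y_T,c)$, so $y$ may be replaced by $y_T$ in (4). Now let $b\in\mathbb R^{T\cup T'}$. Let $f$ consist of $M$ linear features of $y_T$, and $f'$ of $M'$ linear features of $y_{T'}$. For any $Y$ that is independent of $y_T$ given $c$,
$$I(y_T;c\mid f,Y)\le I(y_T;c,Y\mid f)=I(y_T;c\mid f),$$
and likewise for $T'$. The chain rule then gives

$$I(y_T,y_{T'};c\mid f,f')=I(y_T;c\mid f,f')+I(y_{T'};c\mid f',y_T)\le I(y_T;c\mid f)+I(y_{T'};c\mid f').$$

The left side is the loss of $(f,f')$, and the terms on the right are the losses of $f$ and $f'$. Taking infima over $f,f'$ and the supremum over $b$ proves (9). ∎

## 4 Consequences for the choice of the number of features

In this section, the number of classes and their prior are arbitrary but fixed. All the constructed examples have identically distributed sources that satisfy (3).

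### 4.1 Sources for which independent components are optimal

Take $\rho(T)=|T|$ and standard normal $s^0$. The right side of (7) is then $\max_{|S|=M}I(z_S;c)$, which gives the following.

**Corollary 1:** *Given $N$, $\varepsilon>0$ and a bound on the class shifts, there is a source density such that, for every $M\le N$ and all shifts within the bound, the best $M$ independent components carry at least $I_M(y)-\varepsilon$. Moreover, every set of components carries the same information, within $\varepsilon$, as it would with standard normal sources.*

For these sources, keeping independent components solves the extraction problem of [5] to within $\varepsilon$, even when the class shifts all $N$ sources. For normal sources and two classes, one FLD feature is lossless instead. The information in the subsets of components therefore does not reveal how many features are needed.

### 4.2 The largest gain from one more feature

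**Corollary 2:** *Let $2\le M\le N$. The supremum of $I_M(y)/I_{M-1}(y)$ over all models (1) with $I(y;c)>0$ is $N/(M-1)$. It is approached with identically distributed sources.*

*Proof:* The function $S\mapsto I(y_S;c)$ is submodular [8]. Its expected increments along a uniformly random ordering of the components are therefore nonincreasing. Hence some $M-1$ components carry at least $\frac{M-1}{N}I(y;c)$, which gives the upper bound.

For the lower bound, take $\rho(T)=\min(|T|,M)$ and $b=\sqrt t\,(1,\dots,1)$. By (8),

$$I_{M-1}(y^{(k)})\to G((M-1)t),\qquad I_M(y^{(k)})\to G(Nt). \tag{10}$$

The ratio of these limits tends to $N/(M-1)$ as $t\to0$. ∎

Now fix $M$, put $t=N^{-1/2}$ in (10), and take first $N$ and then $k$ large. The best $M$ features carry almost all of $H(c)$, while any $M-1$ features carry almost nothing. The FLD feature and the best $M$ independent components are each almost useless as well.

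### 4.3 All information curves occur

**Corollary 3:** *Let $0<h_1<\dots<h_K<H(c)$. For some $N$ there is a model (1) with identically distributed sources such that $I_M(y)=h_M$ for $M=1,\dots,K$. Likewise, any finite strictly decreasing sequence in $(0,\,1-\max_lP(c=l))$ occurs as the smallest Bayes errors obtainable with $1,\dots,K$ linear features.*

*Proof:* Choose $0<t_1^-<t_1^+<\dots<t_K^-<t_K^+$ with $G(t_M^-)<h_M<G(t_M^+)$. Take integers $n_0=0$, $n_1=1$ and $n_M\ge2n_{M-1}$, and set $N=n_K$. For $j,l\ge1$ with $j+l\le K$, we have $n_j+n_l\le2n_{j+l-1}\le n_{j+l}$. Hence
$$\rho(T)=\min\{M:|T|\le n_M\}$$
is admissible and symmetric.

For $t$ in the box $\prod_M[t_M^-,t_M^+]$, put $t_0=0$ and define $b=b(t)$ by

$$b_i=\sqrt{\frac{t_M-t_{M-1}}{n_M-n_{M-1}}},\qquad n_{M-1}<i\le n_M.$$

The numerators lie between positive constants. If the $n_M$ grow fast enough, then $b_1\ge\dots\ge b_N$ throughout the box. By (8), $I_M(y^{(k)})\to G(t_M)$ uniformly on the box.

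Fix a large $k$. The function $I_M(y^{(k)})-h_M$ is continuous in $t$ (see Step 6 of the Appendix). It is negative on the face $t_M=t_M^-$ and positive on the face $t_M=t_M^+$. The Poincaré–Miranda theorem [18] states that $K$ continuous functions with this sign pattern have a common zero in the box.

For Bayes errors, replace $G(t)$ by the Bayes error of $\sqrt t\,c+Z$. This is continuous and nonincreasing from $1-\max_lP(c=l)$ towards $0$, and the same argument applies. ∎

## 5 Conclusions

In this paper, the number of linear features needed in the ICA-FX model has been characterized, for two classes, bounded shifts and vanishing information loss. As a function of the set of shifted sources, it is monotone and subadditive and otherwise arbitrary. The count used by ICA-FX and the count used by FLD are the two extremes.

It follows that an arbitrarily long, nearly flat stretch of the optimal error curve may be followed by a drop to almost zero. Independence, identical distribution, smoothness and the stability condition do not exclude this. A rule that stops adding features when the error levels off needs further assumptions on the sources.

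These results concern population quantities in the worst case. The constructed densities depend on $N$ and on the accuracy, oscillate strongly, and are much wider than the class shifts. The proof gives no bound on this width. Nothing is claimed for unimodal sources or for face images.

## A Proof of Theorem 2

Write $d_{TV}$ for the total variation distance between the laws of two random vectors, and $\|\cdot\|$ for the operator norm. The main part of the proof is the following lemma, in which $z$ is not random.

**Lemma:** *Let $\rho$ be admissible, $0<\delta<1$ and $\Delta\ge1$. There is a random vector $\nu$ whose components are independent, have even densities, and are identically distributed if $\rho$ is symmetric, such that the following hold for $1\le M\le N$.*

*(i) For every $V_0\in\mathbb R^{M\times N}$ with $\|V_0\|\le1$ and $\rho(\operatorname{supp}V_0)\le M$, there are a matrix $V\in\mathbb R^{M\times N}$ with the same support and a Borel map $D$ such that*
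$$P\big(|D(V(z+\nu))-V_0z|>\delta\big)\le\delta\qquad\text{for all }|z|\le\Delta.$$

*(ii) For every $W\in\mathbb R^{M\times N}$, there is an orthogonal projection $\Pi$ of rank at most $M$, with $\rho(\operatorname{supp}\Pi)\le M$, such that*
$$d_{TV}\big(W(z+\nu),\,W(\Pi z+\nu)\big)\le\delta\qquad\text{for all }|z|\le\Delta.$$

The lemma is proved in Steps 1–5, and the theorem is deduced in Steps 6 and 7.

**(Step 1) Construction of the noise**

Fix an integer $R\ge8N^4/\delta$ and put $\eta=\delta/(4\Delta R^N)$. Give source $i$ a set $\mathcal R_i$ of $R$ labels. These sets are all equal if $\rho$ is symmetric, and pairwise disjoint otherwise. Let $\Omega$ be the set of tuples in $\prod_i\mathcal R_i$ with distinct entries.

For each $m\le N$ and each nonempty $T$ with $\rho(T)\le m$, choose finitely many $m\times N$ matrices with support $T$ and norm at most $2$ such that:

- every $m\times N$ matrix with support $T$ and norm at most $1$ is within $\delta/(2\Delta)$ of one of them;
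- in each of them, the entries in the columns $T$ are algebraically independent over $\mathbb Q$.

This is possible because algebraic independence over a countable field holds almost everywhere. Let $\mathcal V$ be the set of all chosen matrices, and let $\mathbb K_0$ be the countable field generated by their entries. In a matrix of $\mathcal V$ with $m$ rows, any $m$ or fewer nonzero columns are linearly independent.

For each $V\in\mathcal V$ with $m$ rows and each $\omega\in\Omega$, choose an $m\times m$ matrix $\Theta_{V,\omega}$ within $\delta/(8\Delta)$ of the identity. Do this so that all entries of all these matrices are jointly algebraically independent over $\mathbb K_0$. The frequencies of a label $r$ are

$$\mathcal F_r=\{(\Theta_{V,\omega}V)_{ji}:\ V\in\mathcal V,\ \omega\in\Omega,\ j\text{ a row index of }V,\ i\in\operatorname{supp}V,\ \omega_i=r\}. \tag{A.1}$$

Each triple $(V,\omega,j)$ contributes at most one element to $\mathcal F_r$, and this element is a nonzero $\mathbb K_0$-linear form in row $j$ of $\Theta_{V,\omega}$. Hence $\mathcal F_r$ is linearly independent over $\mathbb Q$. Let $\Lambda_r$ be its integer span.

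Let $F_n(\theta)=\sum_{|l|<n}(1-|l|/n)e^{\mathrm il\theta}\ge0$ be the Fejér kernel, and let $g_L(t)=e^{-|t|/L}/(2L)$. Define the even probability densities

$$q_r(t)=C_r^{-1}\,g_L(t)\prod_{\lambda\in\mathcal F_r}F_n(\eta\lambda t). \tag{A.2}$$

Independently for each $i$, draw a label $\omega_i$ uniformly from $\mathcal R_i$, and then draw $\nu_i$ from $q_{\omega_i}$. Note that $P(\omega\notin\Omega)\le N^2/R\le\delta/8$.

The integer $n$ is fixed in Step 2, and the lemma will hold for all sufficiently large $L$. Expand the product in (A.2), and use the rational independence of $\mathcal F_r$ and the identity $\int g_L(t)e^{\mathrm iut}dt=(1+L^2u^2)^{-1}$. As $L\to\infty$, we obtain $C_r\to1$ and

$$\int q_r(t)e^{\mathrm i\eta\lambda t}dt\to\begin{cases}1-1/n&\text{if }\lambda\in\mathcal F_r,\\0&\text{if }\lambda\notin\Lambda_r.\end{cases} \tag{A.3}$$

**(Step 2) Proof of (i)**

The case $V_0=0$ is trivial. Otherwise take $V\in\mathcal V$ with the same size and the same support $T$, and with $\|V-V_0\|\le\delta/(2\Delta)$. Let $\langle\cdot\rangle$ denote reduction of each coordinate modulo $2\pi$ into $(-\pi,\pi]$. Given $f=V(z+\nu)$, form the candidates

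$$D_{\omega'}=\eta^{-1}\langle\eta\,\Theta_{V,\omega'}f\rangle,\qquad\omega'\in\Omega.$$

Let $D(f)$ be a candidate of smallest norm, with ties broken in a fixed order. Condition on the true labels $\omega\in\Omega$.

*(Case 1) $\omega'$ agrees with $\omega$ on $T$.*

By (A.3), $E\{1-\cos(\eta\lambda\nu_i)\}\to1/n$ for $\lambda\in\mathcal F_{\omega_i}$. The number of frequencies does not depend on $n$. By Markov's inequality, we can fix $n$ so that, for every $\omega\in\Omega$ and all large $L$, with probability at least $1-\delta/4$,

$$|\langle\eta\lambda\nu_i\rangle|\le\frac{\eta\delta}{4N^2}\qquad\text{for all }i\text{ and all }\lambda\in\mathcal F_{\omega_i}. \tag{A.4}$$

In the present case, $(\Theta_{V,\omega'}V)_{ji}\in\mathcal F_{\omega_i}$ for all $j$ and all $i\in T$. On the event (A.4), therefore,
$$\eta\,\Theta_{V,\omega'}f\equiv\eta(\Theta_{V,\omega'}Vz+w)\pmod{2\pi},\qquad|w|\le\delta/4.$$
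The vector $\Theta_{V,\omega'}Vz+w$ is within $\delta/2$ of $Vz$, and its norm is at most $3\Delta<\pi/\eta$. Hence it equals $D_{\omega'}$.

*(Case 2) $\omega'_i\ne\omega_i$ for some $i\in T$.*

Put $\lambda=(\Theta_{V,\omega'}V)_{1i}$. At most one element of $\mathcal F_{\omega_i}$ involves the first row of $\Theta_{V,\omega'}$, and it has the form $(\Theta_{V,\omega'}V)_{1i'}$ with $i'\ne i$. Column $i$ of $V$ is nonzero and is not a rational multiple of another column. Thus no nonzero integer multiple of $\lambda$ lies in $\Lambda_{\omega_i}$.

By (A.3), $\eta\lambda\nu_i$ modulo $2\pi$ converges to the uniform law, so the probabilities of arcs converge uniformly. Since $\nu_i$ is independent of the other components, the first coordinate of $D_{\omega'}$ gives
$$P(|D_{\omega'}|\le3\Delta)\le3\Delta\eta/\pi+o(1),$$
uniformly in $z$. Summed over at most $R^N$ tuples, this is less than $\delta/4$ for large $L$.

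The tuple $\omega'=\omega$ belongs to Case 1. Hence, with overall probability at least $1-\delta$, the smallest candidate comes from Case 1 and is within $\delta/2$ of $Vz$. It is then within $\delta$ of $V_0z$, which proves (i).

**(Step 3) The sources that a subspace can read**

The support of a subspace is the set of coordinates that do not vanish identically on it. Call a subspace $E\subseteq\mathbb R^N$ a *piece* if, for every subset $S$ of its support, the coordinate projection of $E$ on $\mathbb R^S$ has dimension at least $\rho(S)$. For a subspace $U$, let $T(U)$ be the union of the supports of all pieces contained in $U$. We claim that

$$\rho(T(U))\le\dim U. \tag{A.5}$$

Choose pieces $E_1,\dots,E_p\subseteq U$ whose supports cover $T(U)$. Let $S_j$ be the part of the support of $E_j$ that is not covered by the earlier pieces. The projection on $\mathbb R^{S_j}$ annihilates $E_1+\dots+E_{j-1}$, so

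$$\dim(E_1+\dots+E_j)-\dim(E_1+\dots+E_{j-1})\ge\rho(S_j).$$

Summing over $j$ and using subadditivity proves (A.5).

**(Step 4) The frequencies contained in a subspace**

Fix a subspace $U$. We show that there is a set of *good* tuples $\omega$, of probability at least $1-\delta/4$, for which

$$U\cap(\Lambda_{\omega_1}\times\dots\times\Lambda_{\omega_N})\subseteq\mathbb R^{T(U)}. \tag{A.6}$$

Write $U=\ker Q$ with $Q\in\mathbb R^{N\times N}$. Let $\mathbb K$ be the field generated by $\mathbb K_0$ and the entries of $Q$. Its transcendence degree over $\mathbb K_0$ is at most $N^2$. Among the entries of the matrices $\Theta_{V,\omega'}$, choose a maximal subset that is algebraically independent over $\mathbb K$. By additivity of transcendence degree, at most $N^2$ entries are left out.

Call a label *spoiled* if it occurs in a tuple $\omega'$ for which some $\Theta_{V,\omega'}$ has an entry that is left out. There are at most $N^3$ spoiled labels. Call $\omega$ good if it lies in $\Omega$ and has no spoiled label. This fails with probability at most $(N^2+N^4)/R\le\delta/4$.

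Let $\omega$ be good, and let $\xi$ belong to the left side of (A.6). Expand each $\xi_i$ in the basis $\mathcal F_{\omega_i}$. For a triple $\tau=(V,\omega',j)$, let $S_\tau$ be the set of $i$ for which $\tau$ contributes a frequency to $\mathcal F_{\omega_i}$ that has a nonzero coefficient $d_{\tau,i}\in\mathbb Z$ in $\xi_i$. For $i\in S_\tau$, there is a unique $\pi_\tau(i)\in\operatorname{supp}V$ with $\omega'_{\pi_\tau(i)}=\omega_i$. The map $\pi_\tau$ is injective because $\omega\in\Omega$.

For each row index $l$ of $V$, define $v^{\tau,l}\in\mathbb R^{S_\tau}$ by $v^{\tau,l}_i=d_{\tau,i}V_{l,\pi_\tau(i)}$. Then

$$\xi=\sum_{\tau=(V,\omega',j):\ S_\tau\ne\emptyset}\ \sum_l(\Theta_{V,\omega'})_{jl}\,v^{\tau,l}. \tag{A.7}$$

Every $\omega'$ in this sum shares a label with $\omega$, so none of the coefficients $(\Theta_{V,\omega'})_{jl}$ was left out. They are therefore linearly independent over $\mathbb K$. Since $Q\xi=0$ and $Qv^{\tau,l}\in\mathbb K^N$, every $v^{\tau,l}$ lies in $U$.

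Fix $\tau$, let $V$ have $m$ rows, and let $E_\tau\subseteq U$ be the span of $v^{\tau,1},\dots,v^{\tau,m}$. Its support is $S_\tau$. For $S\subseteq S_\tau$, its projection on $\mathbb R^S$ has dimension $\min(m,|S|)$, because the columns involved are nonzero multiples of distinct nonzero columns of $V$.

Either $\rho$ is symmetric, or the label sets are disjoint and $\pi_\tau$ is the identity. In both cases
$$\rho(S)=\rho(\pi_\tau(S))\le\rho(\operatorname{supp}V)\le m.$$
Also $\rho(S)\le|S|$ by subadditivity. Thus $E_\tau$ is a piece and $S_\tau\subseteq T(U)$. Together with (A.7), this proves (A.6).

**(Step 5) Proof of (ii)**

Suppose that (ii) fails for matrices $W_L$ along a sequence $L\to\infty$. The distance in (ii) is unchanged if $W_L$ is replaced by the orthogonal projection $P_L$ on its row space. After passing to a subsequence, $M$ is fixed and $P_L\to P_\infty$, the projection on a subspace $U$ with $\dim U\le M$.

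Put $T=T(U)$, and let $\Pi$ be the orthogonal projection on $U\cap\mathbb R^T$. Its rank is at most $M$, and $\rho(\operatorname{supp}\Pi)\le M$ by (A.5). We show that this $\Pi$ works for $W_L$ when $L$ is large.

Condition on a tuple $\omega$ that is good for $U$. The density of $\nu$ at $t\in\mathbb R^N$ is

$$(1+o(1))\,\Gamma_L(t)\sum_\xi a_\xi e^{\mathrm i\eta\xi\cdot t},\qquad\Gamma_L(t)=\prod_ig_L(t_i). \tag{A.8}$$

Here $\xi$ runs over a finite subset of $\prod_i\Lambda_{\omega_i}$, and neither this subset nor the coefficients $a_\xi$ depend on $L$.

Consider a term with $\xi\notin\mathbb R^T$. By (A.6), $\xi\notin U$. The image of the measure $\Gamma_L(t)e^{\mathrm i\eta\xi\cdot t}dt$ under $P_L$ has Fourier transform $u\mapsto\widehat\Gamma_1(L(P_Lu+\eta\xi))$, and

$$\inf_u|P_Lu+\eta\xi|=\eta|\xi-P_L\xi|\to\eta|\xi-P_\infty\xi|>0.$$

If $\Gamma_1$ is replaced by an integrable function with compactly supported Fourier transform, the image is therefore zero for large $L$. Such functions are dense in $L^1$. Rescaling, modulating and taking images do not increase the total variation norm, so the original image tends to zero in this norm.

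Let $\nu'$ be obtained from $\nu$ by replacing the components outside $T$ by independent variables with density $g_L$. The terms of (A.8) with $\xi\in\mathbb R^T$ add up to $1+o(1)$ times the density of $\nu'$. Hence

$$d_{TV}(P_L\nu,P_L\nu')\to0. \tag{A.9}$$

Next, $z-\Pi z$ lies in $(U\cap\mathbb R^T)^\perp=U^\perp+\mathbb R^{T^c}$. Write $z-\Pi z=u+h$, where $u\in U^\perp$ and $h\in\mathbb R^{T^c}$ depend linearly on $z$. Then

$$P_L(z+\nu')=P_L(\Pi z+\nu'+h+P_Lu). \tag{A.10}$$

We have $\|g_L'\|_1=1/L$, and the norms $\|q_r'\|_1$ stay bounded as $L\to\infty$. Also $P_Lu=(P_L-P_\infty)u$. Therefore, uniformly in $|z|\le\Delta$,

$$d_{TV}(\nu'+h+P_Lu,\ \nu')=O\big(1/L+\|P_L-P_\infty\|\big)\to0. \tag{A.11}$$

By (A.9)–(A.11), the conditional distance between $P_L(z+\nu)$ and $P_L(\Pi z+\nu)$ tends to zero uniformly in $|z|\le\Delta$. Averaging over the finitely many tuples bounds the unconditional distance by $\delta/4+o(1)$. This contradicts the choice of $W_L$, and the lemma is proved.

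**(Step 6) Mutual information and Bayes error**

Two standard continuity facts are used.

- (a) If $Y_k\to Y$ in probability, then $\liminf I(Y_k;c)\ge I(Y;c)$, and the upper limit of the Bayes errors of $Y_k$ is at most the Bayes error of $Y$.
- (b) If $d_{TV}((Y,c),(Y',c))\le\gamma<1$, then the informations differ by at most $\gamma\log(N_c/\gamma)-\log(1-\gamma)$, and the Bayes errors differ by at most $\gamma$.

Indeed, $H(c\mid Y)$ is the infimum of $E\{-\log\psi(c\mid Y)\}$ over continuous predictive distributions $\psi$ that are bounded away from zero, and the Bayes error is the infimum of $E\{1-\psi(c\mid Y)\}$. This gives (a). Replacing $\psi$ by $(1-\gamma)\psi+\gamma/N_c$ gives the information bound in (b), and the error bound is immediate.

Let $\nu^{(k)}$ be given by the lemma with $\delta=1/k$ and $\Delta=k$, independent of $(s^0,c)$. Now $z=s^0+b_c$ is random.

Take a matrix $V_0$ allowed in (7), scaled to have norm at most one. By (i), a function of $M$ linear features of $y^{(k)}$, with the same support as $V_0$, converges to $V_0z$ in probability. Fact (a) gives the lower bound in (7). Taking $V_0$ to select the coordinates in $S$ gives the lower bound in (6). The upper bound in (6) is the data processing inequality.

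For any $W$ with $M$ rows, (ii) shows that $(Wy^{(k)},c)$ and $(W(\Pi z+\nu^{(k)}),c)$ are within $1/k+P(|z|>k)$ in total variation. By (b) and data processing,
$$I(Wy^{(k)};c)\le I(\Pi z;c)+o(1),$$
uniformly in $W$. The range of $\Pi$ is the row space of a matrix allowed in (7), so the upper bound in (7) follows. The argument for Bayes errors is the same, with the inequalities reversed.

Changing the shifts from $b_l$ to $b_l'$ changes the joint law of $(z,\nu^{(k)},c)$ by at most $\max_ld_{TV}(s^0+b_l,s^0+b_l')$. This tends to zero with $\max_l|b_l-b_l'|$, because $s^0$ has a density. By (b), all the quantities above are continuous in the shifts, with a modulus that does not depend on $k$. The convergence is therefore uniform on bounded sets.

**(Step 7) Regularity and stability of the sources**

Let $s^0$ be standard normal. Then $s_i=s_i^0+\nu_i$ has an even, positive, smooth density with finite moments. It remains to check (3), for which $L$ may still be increased.

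Expanding (A.2) shows that $s_i/L$ converges in law to the Laplace density $g_1$ as $L\to\infty$. The density of $\nu_i/L$ is bounded by a constant multiple of $g_1$, so the fourth moments of $s_i/L$ stay bounded. The function $a\mapsto E\{aX\tanh(aX)\}$ is strictly increasing on $a>0$ for each of these variables $X$ and for their limit, so the normalizing scales converge. Hence $\kappa_i$ converges to its value for a scaled Laplace variable $e$.

Write $e=\sigma Z$, where $Z$ is standard normal and $\sigma>0$ is independent of $Z$ and not constant. The function $\chi(a)=E\{\operatorname{sech}^2(aZ)\}$ is strictly decreasing on $a>0$. Gaussian integration by parts gives $E\{e\tanh e\}=E\{\sigma^2\chi(\sigma)\}$. The limit of $\kappa_i$ is therefore $-\operatorname{Cov}(\sigma^2,\chi(\sigma))>0$, and (3) holds for large $L$. This completes the proof of Theorem 2. ∎
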